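\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\C}{\boldsymbol{C}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Pb}{\boldsymbol{P}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\pagestyle{plain}
\title{Online PCA with Optimal Regret\\ for All Ranks at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Off-line PCA returns one ordered basis, whose first $k$ vectors span a best $k$-dimensional subspace for every $k$. The known online algorithms with optimal regret are tuned to a single $k$. We give a parameter-free online algorithm that predicts with one ordered basis and has optimal regret, up to an absolute constant, for all $k$ simultaneously. It attains the optimal time dependent and budget dependent bounds, for sparse as well as dense instances.

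The algorithm is optimal in a much finer sense too. We replace the loss budget by a separate integer budget for each discarded eigenvalue, and determine the minimax regret for every such budget vector. It is an entropy integral of the spectrum plus two logarithmic terms. Our algorithm attains it without knowing the budgets. In particular, when the discarded eigenvalues are bounded, the regret is logarithmic in the total loss. In this regime diagonal instances are provably not the worst case.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) sorts the eigenvectors of the covariance matrix of the data by decreasing eigenvalue. This one computation solves a whole family of problems: for every $k$, projecting onto the first $k$ vectors minimizes the quadratic compression loss. The number of components can therefore be chosen afterwards, and a compressed point can be refined by appending coordinates.

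We study the online version of this task. In trial $t$ the algorithm chooses, possibly at random, an ordered orthonormal basis of $\R^n$. Let $\Pb_t^k$ be the projection onto its first $k$ vectors. Then a symmetric instance matrix $\boldsymbol{0}\preceq\X_t\preceq\I$ is revealed, and the loss at rank $k$ is $\tr((\I-\Pb^k_t)\X_t)$. Following \cite{nkw}, we call such instances \emph{dense}, and we call them \emph{sparse} if also $\tr(\X_t)\le1$. The basic example is $\X_t=\xb_t\xb_t^\top$ for a unit vector $\xb_t$. Let $\lambda_1(\C_T)\ge\dots\ge\lambda_n(\C_T)$ be the eigenvalues of $\C_T=\sum_{t\le T}\X_t$. For $1\le k<n$, the expected regret against the best $k$-dimensional subspace is
\[
\reg_k=\sum_{i=1}^k\lambda_i(\C_T)-\sum_{t=1}^T\E\,\tr(\Pb_t^k\X_t).
\]

For one fixed $k$, Nie, Kot{\l}owski and Warmuth \cite{nkw} determined the minimax regret as a function of $T$, and as a function of a budget $B$ on the loss of the best subspace. With $m=n-k$, the latter is of order $\sqrt{Bm\ln(n/m)}$ for large $B$. The optimal algorithms are the loss and gain versions of Matrix Exponentiated Gradient (MEG) and, in some cases, Gradient Descent (GD). The right version and its learning rate depend on $k$. Predictions made for different ranks need not be nested, so they cannot simply be assembled into a basis. Our first question is whether one online basis can be optimal for all ranks.

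Our second question concerns the meaning of ``optimal''. The loss of the best subspace is the sum of the \emph{residual spectrum}
\[
\bb=(b_1,\dots,b_m),\qquad b_i=\lambda_{k+i}(\C_T).
\]
The sum does not distinguish a few strong directions that compete with the best subspace from weak noise spread over many directions. How does the regret depend on the whole vector $\bb$?

We answer both questions with one algorithm. For $r>0$ let
\[
L(r)=1+\Big|\ln\frac rk\Big|,\qquad J(r)=\min\{r,k\}\sqrt{L(r)},\qquad J(0)=0.
\]
Let $\nu(s)=|\{i:\sqrt{b_i}\ge s\}|$ count the discarded singular values of size at least $s$, and let $d=\sum_i\min\{1,b_i\}$. Define
\begin{equation}
\label{eq:rho}
\rho_k(\bb)=\int_0^\infty J(\nu(s))\dd s\;+\;m\ln\frac nm\;+\;k\ln\Big(1+\frac dk\Big).
\end{equation}
Our algorithm has $\reg_k=O(\rho_k(\bb))$ for all $k$ and all $T$. Conversely, take any vector $\bb$ of integer budgets on the discarded eigenvalues. Every algorithm has regret $\Omega(\rho_k(\bb))$ on some sequence of unit vectors within these budgets, even if it knows $\bb$ and only has to serve one $k$. Thus nesting the subspaces and not knowing the spectrum together cost only a constant factor.

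\subsubsection*{Related work and our contribution:}
The budget bound for online PCA is due to Warmuth and Kuzmin \cite{wk}, and its optimality for sparse instances to \cite{nkw}. Later work has reduced the running time and memory \cite{al,mem} and has treated bandit feedback \cite{bos}, in each case for a fixed rank. Bounds that exploit the shape of the spectrum are known for i.i.d.\ data \cite{rw} and for a perturbed spiked model \cite{garber}. We make no statistical or eigengap assumption. For experts, Kwon and Perchet \cite{kp} studied the different regrets caused by sparse gains and sparse losses. A similar asymmetry appears in the two branches of $J$.

For diagonal instances, a ranking can be obtained by sorting perturbed counts, and Gaussian perturbations are known to work well for learning sets \cite{ch}. The idea of letting the perturbation of each expert grow like the square root of its own count comes from the dropout algorithm \cite{dropout}. Serving many objectives with one prediction is also the aim of U-calibration \cite{ucal}. We sample permutations from a doubly stochastic matrix as in \cite{hw}. Our main lower bound builds on the tournament argument of \cite{nkw}.

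Our contribution is the simultaneous guarantee for all ranks, together with the characterization \eqref{eq:rho}. The guarantee implies all the minimax rates of \cite{nkw} without any tuning, and it can be far smaller. For example, let $k\le n/2$ and take $T=n$ unit vectors, half of whose variance lies outside the best subspace and is spread evenly. The bounds of \cite{wk,nkw} are then at least of order $\sqrt{kn}$, whereas $\rho_k(\bb)$ is of order $k\ln(n/k)$. We also show that the last term of \eqref{eq:rho} cannot be forced by diagonal instances. So for spectral budgets there is no ``free matrix lunch'' in the sense of \cite{lunch}.

\subsubsection*{Outline of the paper:}
Section \ref{sec:alg} defines the algorithm, proves its regret bound and derives the time and budget dependent bounds. Section \ref{sec:lower} proves the matching lower bounds. Section \ref{sec:concl} states two open problems.

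\section{The online algorithm}
\label{sec:alg}

We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c>0$, and $f\asymp g$ if also $g\lesssim f$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use the standard estimates
\begin{equation}
\label{eq:gauss}
\Phi(-y)\asymp\frac{\phi(y)}{1+y},\qquad \Phi(-y-z)\le\Phi(-y)\,e^{-z^2/2}\qquad(y,z\ge0).
\end{equation}

{\bf A discrete form of the rate:}
Let $A(r)=\min\{r,k\}L(r)$, with $A(0)=0$. Both $J$ and $A$ are increasing. Let $\kappa$ be the power of two with $k\le\kappa<2k$, and put
\[
r_0=0,\qquad r_1=1,\qquad r_{j+1}=r_j\max\{2,r_j/\kappa\}\quad(j\ge1).
\]
This gives the sequence $1,2,4,\dots,\kappa,2\kappa,4\kappa,16\kappa,256\kappa,\dots$. Sums over this sequence start at $j=1$. We set $b_i=0$ for $i>m$, and $\bar r=\min\{m,k+d\}$.

\begin{lemma}
\label{lem:ladder}
The following estimates hold.
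\begin{enumerate}
\item[(a)] $\min\{k,m\}\lesssim m\ln\frac nm$, and $A(\bar r)\asymp m\ln\frac nm+k\ln(1+\frac dk)$.
\item[(b)] $L(r_{j+1})\asymp L(r_j)$ and $J(r_{j+1})\asymp J(r_j)$ for $j\ge1$. For $r\ge1$,
\[
\sum_{j:\,r_j\le r}J(r_j)\asymp J(r),\qquad \sum_{j:\,r_j\le r}A(r_j)\lesssim A(r).
\]
\item[(c)] $\int_0^\infty J(\nu(s))\dd s\asymp\sum_jJ(r_j)\sqrt{b_{r_j}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $m\le k$, then $\bar r=m$, $A(m)\asymp m\ln\frac nm\ge m\ln2$, and $k\ln(1+\frac dk)\le d\le m$. If $m>k$, then $m\ln\frac nm\asymp k$ and $\max\{k,d\}\le\bar r\le k+d$.

(b) While $r_j\le\kappa$, we have $\min\{r_j,k\}\asymp r_j$. At each step $r_j$ doubles and $L(r_j)$ changes by at most $\ln2$. At the $i$-th step after $\kappa$, we have $\min\{r_j,k\}=k$ and $L(r_j)\asymp2^i$. Hence consecutive terms are comparable, and each sum is comparable to its last term.

(c) By (b), $J(\nu(s))\asymp\sum_jJ(r_j)\mathbf{1}[s\le\sqrt{b_{r_j}}]$. Integrate over $s>0$. \qed
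\end{proof}

\subsection{The Gaussian Ranking algorithm}

The algorithm uses the eigenvectors of the current covariance matrix and randomizes only their order. An eigenvector is among the first $k$ with roughly the probability that its singular value, plus standard Gaussian noise, exceeds a threshold. A damping factor keeps the small eigenvalues, which may be very numerous, from absorbing the weight. For $1\le k<n$ and $\lambda\ge0$ define
\[
\sigma(\lambda)=\sqrt{1+\lambda},\qquad p_k=\min\Big\{1,\frac{2k}n\Big\},\qquad a_k(\lambda)=p_k+(1-p_k)\min\{1,\lambda\}.
\]
In trial $t$, \emph{Gaussian Ranking} does the following.
\begin{enumerate}
\item Compute an eigendecomposition $\C_{t-1}=\sum_i\lambda_i\ub_i\ub_i^\top$.
\item For each $1\le k<n$, find the threshold $\theta_k\in\R$ for which the weights
\[
w_{k,i}=a_k(\lambda_i)\,\Phi\big(\sigma(\lambda_i)-\theta_k\big),\qquad i=1,\dots,n,
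\]
sum to $k$. Put $w_{0,i}=0$ and $w_{n,i}=1$.
\item Order the eigenvectors at random, so that $\ub_i$ is in position $k$ with probability $w_{k,i}-w_{k-1,i}$.
\end{enumerate}

\begin{lemma}
The algorithm is well defined, and $\E\,\Pb_t^k=\sum_iw_{k,i}\ub_i\ub_i^\top$.
\end{lemma}
\begin{proof}
Since $\sum_ia_k(\lambda_i)\ge np_k>k$, the threshold $\theta_k$ exists and is unique. Write $a_k(\lambda)=\min\{1,\lambda\}+p_k(1-\min\{1,\lambda\})$. This shows that $a_k$ is non-decreasing in $k$, while $a_k/k$ is non-increasing. The second property gives
\[
\sum_ia_{k+1}(\lambda_i)\,\Phi(\sigma(\lambda_i)-\theta_k)\le k+1,
\]
so $\theta_{k+1}\le\theta_k$. The first property then gives $w_{k+1,i}\ge w_{k,i}$. Hence the matrix with entries $w_{k,i}-w_{k-1,i}$ is doubly stochastic. By Birkhoff's theorem it is a mixture of permutation matrices, and Step 3 samples from this mixture. \qed
\end{proof}

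The mixture can be found in polynomial time \cite{hw}. The algorithm has no learning rate, and it uses neither a horizon nor a budget.

\begin{theorem}
\label{th:upper}
For every sequence of dense instances, every $T$ and every $1\le k<n$, Gaussian Ranking satisfies
\[
\reg_k\lesssim\rho_k(\bb),\qquad\text{where } b_i=\lambda_{k+i}(\C_T).
\]
\end{theorem}

\subsection{Proof of the regret bound}

We fix $k$ and drop it from $p_k$, $a_k$ and $\theta_k$. For the analysis, each instance is added gradually. For $\tau\in[t-1,t]$ let
\[
\C(\tau)=\C_{t-1}+(\tau-t+1)\X_t.
\]
Let $\lambda_1\ge\dots\ge\lambda_n$ and $\ub_1,\dots,\ub_n$ be the eigenvalues and eigenvectors of $\C(\tau)$, and let $\theta=\theta(\tau)$ be its threshold. We write
\[
z(\lambda)=\sigma(\lambda)-\theta,\qquad w(\lambda)=a(\lambda)\Phi(z(\lambda)),\qquad \W(\tau)=\sum_iw_i\ub_i\ub_i^\top.
\]
Here $\sigma_i,z_i,a_i,w_i$ denote the values at $\lambda_i$. Thus $\E\,\Pb^k_t=\W(t-1)$. A dot denotes the derivative in $\tau$, and a prime denotes the right derivative in $\lambda$ at fixed $\theta$.

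By Rellich's theorem \cite[Ch.~II, \S6]{kato}, a symmetric matrix that depends analytically on one real parameter has analytic eigenvalues and analytic orthonormal eigenvectors. We can therefore cut $[0,T]$ into finitely many intervals, inside each of which the eigenvalues keep their order and each eigenvalue is either always or never equal to $1$. On these intervals all quantities above are smooth in $\tau$ (for $\theta$, use the implicit function theorem). The functions $\lambda_i$, $\theta$ and $\W$ are continuous on $[0,T]$.

Let $X_{ij}=\ub_i^\top\X_t\ub_j$. Differentiating the eigenvalue equation gives
\begin{equation}
\label{eq:pert}
\dot\lambda_i=X_{ii},\qquad(\lambda_i-\lambda_j)\,\ub_j^\top\dot\ub_i=X_{ij}\quad(i\ne j).
\end{equation}
Since $\X_t^2\preceq\X_t\preceq\I$, we have
\begin{equation}
\label{eq:row}
\sum_jX_{ij}^2\le\dot\lambda_i\le1 .
\end{equation}
In particular all eigenvalues are non-decreasing, so $\lambda_{k+i}\le b_i$ throughout. Differentiating $\sum_iw_i=k$ gives
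\begin{equation}
\label{eq:balance}
\sum_iw'(\lambda_i)\dot\lambda_i=S\dot\theta,\qquad\text{where }S=\sum_ia_i\phi(z_i).
\end{equation}
Hence $\dot\theta\ge0$. If $p<1$, the initial threshold is $\theta(0)=1$. If $p=1$, then $\bar r=m$ and $\Phi(\theta(0)-1)=m/n\le1/2$. In both cases \eqref{eq:gauss} yields
\begin{equation}
\label{eq:theta0}
0\le1-\theta(0)\lesssim\sqrt{L(\bar r)} .
\end{equation}

The regret has two sources. The threshold rises, which costs $S\dot\theta$. The eigenvectors also rotate, which costs
\[
\Gamma=\sum_{i,j:\,\lambda_i>\lambda_j}\frac{w_i-w_j}{\lambda_i-\lambda_j}\,X_{ij}^2 .
\]

\begin{lemma}
\label{lem:decomp}
$\displaystyle\reg_k\lesssim\min\{k,m\}+\int_0^TS\dot\theta\dd\tau+\int_0^T\Gamma\dd\tau$.
\end{lemma}
\begin{proof}
On $[t-1,t]$ we have $\tr(\W\X_t)=\sum_iw_iX_{ii}=\sum_iw_i\dot\lambda_i$. By \eqref{eq:pert} and the antisymmetry of $\ub_j^\top\dot\ub_i$,
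\[
\frac{\mathrm{d}}{\mathrm{d}\tau}\tr(\W\X_t)=\sum_i\dot w_iX_{ii}+2\Gamma\le S\dot\theta+2\Gamma .
\]
The inequality uses $\dot w_i\le w'(\lambda_i)\dot\lambda_i$, $0\le X_{ii}\le1$ and \eqref{eq:balance}. The right side is non-negative. So $\tr(\W(\tau)\X_t)$ exceeds $\tr(\W(t-1)\X_t)$ by at most the integral of the right side over $[t-1,t]$. Averaging over $\tau$ and summing over $t$, we get
\begin{equation}
\label{eq:split}
\reg_k\le\Big[\sum_{i\le k}\lambda_i(\C_T)-\int_0^T\sum_iw_i\dot\lambda_i\dd\tau\Big]+\int_0^T(S\dot\theta+2\Gamma)\dd\tau .
\end{equation}

We bound the bracket using the potential
\[
\Psi(\tau)=\sum_{i=1}^n\int_0^{\lambda_i}w(s)\dd s+k\int_0^\infty(1-w(s))\dd s\;\ge\;\sum_{i\le k}\lambda_i .
\]
At time $0$ only the last integral remains. By \eqref{eq:gauss}, it is $O(1)$ if $p<1$ and $O(m/n)$ if $p=1$. Thus $\Psi(0)\lesssim\min\{k,m\}$. Let $g(s)=a(s)\phi(z(s))$. Using $k=\sum_iw_i$, we obtain
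\[
\dot\Psi=\sum_iw_i\dot\lambda_i+\dot\theta\sum_iD(\lambda_i),\qquad D(\lambda)=w(\lambda)\int_0^\infty g-\int_0^\lambda g .
\]
It remains to prove that $D(\lambda)\lesssim a(\lambda)\phi(z)$, where $z=z(\lambda)$. The bracket in \eqref{eq:split} is then at most $\Psi(0)+O(\int S\dot\theta)$.

Put $y=1-\theta\le z$. A change of variables gives
\[
G(\lambda):=\int_0^\lambda\phi(z(s))\dd s=\int_y^z2(v+\theta)\phi(v)\dd v=2\theta\Phi(z)-2\phi(z)+\gamma,
\]
where $\gamma=2\phi(y)-2\theta\Phi(y)$. Since $\phi(y)+y\Phi(y)=\int_{-\infty}^y\Phi\ge0$, we have $\gamma\ge-2\Phi(y)\ge-2\Phi(z)$. Also $G(\infty)=2\theta+\gamma$. Therefore
\begin{equation}
\label{eq:G}
\Phi(z)G(\infty)-G(\lambda)=2\phi(z)-\gamma\Phi(-z)\le2\phi(z)+2\Phi(z)\Phi(-z)\lesssim\phi(z).
\end{equation}
If $p=1$, then $a\equiv1$ and this is the claim. Now let $p<1$, so that $\theta\ge1$.

For $\lambda\ge1$, $D(\lambda)$ equals the left side of \eqref{eq:G} plus $\Phi(-z)\int_0^1(1-a(s))\phi(z(s))\dd s$. The last integral is at most $G(1)\le2\sqrt2\,\Phi(z(1))\le2\sqrt2\,\Phi(z)$. Hence the extra term is $O(\phi(z))$.

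For $\lambda<1$ we have $z\le1$ and $G(\infty)\le3\theta\lesssim1+|z|$. By \eqref{eq:gauss},
\[
D(\lambda)\le a(\lambda)\Phi(z)G(\infty)\lesssim a(\lambda)\phi(z),
\]
which completes the proof. \qed
\end{proof}

Next we bound the cost of the rising threshold. This is where the integral in \eqref{eq:rho} appears. Define the misplaced weight
\[
\mu=\sum_{i>k}w_i=\sum_{i\le k}(1-w_i)\le k .
\]

\begin{lemma}
\label{lem:U}
There is a non-increasing function $U$ such that $\mu\le U(\theta)$ and $S\lesssim U(\theta)$ at all times, and $\int_{\theta(0)}^\infty U(s)\dd s\lesssim\rho_k(\bb)$. In particular, $\int_0^TS\dot\theta\dd\tau\lesssim\rho_k(\bb)$.
\end{lemma}
\begin{proof}
For each $j\ge1$ with $r_j\le\bar r$, let group $j$ consist of the indices $k+i\le n$ with $r_j\le i<r_{j+1}$. Add all larger indices to the last group. We have $\sum_{i>k}a_i\le\min\{m,2k+d\}\le2\bar r$. So in every group, including the last, the $a_i$ sum to at most $M_j=2r_{j+1}$. All indices in group $j$ satisfy $\sigma_i\le s_j:=1+\sqrt{b_{r_j}}$. The total weight $\mu_j$ of the group therefore satisfies
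\[
\mu_j\le\bar\mu_j(\theta):=\min\big\{k,\;M_j\,e^{-(\theta-s_j)_+^2/2}\big\}.
\]
The function $f_j(x)=x\sqrt{\ln(e(k+M_j)/x)}$ is increasing and at least $x$ on $(0,k+M_j]$. We set
\[
U(\theta)=\sum_jf_j(\bar\mu_j(\theta)).
\]
Then $U$ is non-increasing and $\mu=\sum_j\mu_j\le U(\theta)$.

To bound $S$, let $\psi(x)=x\sqrt{\ln(e/x)}$ with $\psi(0)=0$. This function is concave and increasing on $[0,1]$. By \eqref{eq:gauss}, $\phi(z)\lesssim\psi(\Phi(z))$ and $\phi(z)\lesssim\psi(1-\Phi(z))$ for all $z$. Jensen's inequality with weights proportional to $a_i$ gives
\[
\sum_{i\in\text{group }j}a_i\phi(z_i)\lesssim\sum_{i\in\text{group }j}a_i\psi(\Phi(z_i))\le f_j(\mu_j).
\]
For the first $k$ indices we use $1-\Phi(z_i)\le1-w_i$, Jensen's inequality and the subadditivity of $\psi$:
\[
\sum_{i\le k}a_i\phi(z_i)\lesssim\sum_{i\le k}\psi(1-w_i)\le k\psi(\mu/k)\le\sum_jk\psi(\mu_j/k)\le\sum_jf_j(\mu_j).
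\]
Hence $S\lesssim U(\theta)$.

Finally we integrate $U$. Let $q_j=\min\{k,M_j\}$ and $y_j=\sqrt{2\ln(M_j/q_j)}$. By Lemma \ref{lem:ladder}(b), $f_j(q_j)\asymp J(r_j)$ and $y_j\lesssim\sqrt{L(r_j)}$. We always have $\bar\mu_j\le q_j$. At $\theta=s_j+y_j+y$ with $y\ge0$ we have $\bar\mu_j\le q_je^{-y^2/2}$, and so $f_j(\bar\mu_j)\le f_j(q_j)(1+y)e^{-y^2/2}$. Together with \eqref{eq:theta0}, this gives
\[
\int_{\theta(0)}^\infty U(s)\dd s\lesssim\sum_{j:\,r_j\le\bar r}J(r_j)\Big(\sqrt{b_{r_j}}+\sqrt{L(r_j)}+\sqrt{L(\bar r)}\Big).
\]
By Lemma \ref{lem:ladder}, the right side is $O\big(\int J(\nu)+A(\bar r)\big)=O(\rho_k(\bb))$. \qed
\end{proof}

\begin{lemma}
\label{lem:rot}
$\int_0^T\Gamma\dd\tau\lesssim\rho_k(\bb)$.
\end{lemma}
\begin{proof}
We charge each term of $\Gamma$ to one of its two indices. If the terms charged to index $i$ have coefficients at most $K$, then by \eqref{eq:row} they contribute at most $K\dot\lambda_i$. For $\lambda_i>\lambda_j$, split the coefficient as
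\[
\frac{w_i-w_j}{\lambda_i-\lambda_j}=\Phi(z_j)\frac{a_i-a_j}{\lambda_i-\lambda_j}+q_{ij},\qquad
q_{ij}=a_i\frac{\Phi(z_i)-\Phi(z_j)}{\lambda_i-\lambda_j}\le\frac{a_i\max_{[z_j,z_i]}\phi}{\sigma_i+\sigma_j}.
\]
Note that $w'=a'\Phi(z)+a\phi(z)/(2\sigma)$. Three kinds of terms are controlled by $w'$.
\begin{itemize}
\item Since $a$ is concave, the first part of the coefficient is at most $w'(\lambda_j)$.
\item If $z_i\le1$, then $q_{ij}\le\sqrt e\,a_i\phi(z_i)/\sigma_i\lesssim w'(\lambda_i)$.
\item If $z_j\ge0$, then $q_{ij}\le\phi(z_j)/(2\sigma_j)\le w'(\lambda_j)$. The last step holds because $a+a'\ge1$ and $\Phi(z_j)\ge\frac12\ge\phi(z_j)/(2\sigma_j)$.
\end{itemize}
By \eqref{eq:balance} these terms contribute $O(S\dot\theta)$, and Lemma \ref{lem:U} applies.

We are left with the coefficients $q_{ij}$ for which $z_j<0$ and $z_i>1$. For such a pair, $\theta>\sigma_j\ge1$ and $\sigma_i>2$. Thus $a_i=1$ and $w_i>1/2$. The weights are sorted and sum to $k$, so $i<2k$. We will use
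\[
q_{ij}\le\frac1{\sigma_i}\le\frac1{\sigma_j},\qquad q_{ij}\le\frac1{\lambda_i-\lambda_j},\qquad\frac{\dot\lambda_j}{\sigma_j}=2\dot\sigma_j .
\]

\emph{Case $j\le k$.} We charge $j$. The weights $w_j,\dots,w_k$ are all below $1/2$, so $k-j+1\le2\mu\le2U(\theta)\le2U(\sigma_j)$. The total charge is at most
\[
2\sum_{j\le k}\int_1^\infty\mathbf{1}[k-j+1\le2U(s)]\dd s\le4\int_1^\infty U(s)\dd s\lesssim\rho_k(\bb).
\]

\emph{Case $k<j\le2k$.} We again charge $j$. The total charge is at most
\[
2\sum_{i\le k}\sqrt{b_i}=2\int_0^\infty\min\{\nu(s),k\}\dd s\le2\rho_k(\bb).
\]

\emph{Case $j>2k$.} Here $m>k$, so $k\lesssim\rho_k(\bb)$. Also $k\sqrt{b_k}\le\rho_k(\bb)$ and $\lambda_j\le b_k$. Let
\[
\Lambda_1=2(1+b_k),\qquad\Lambda_2=\Lambda_1(1+d/k).
\]
If $\lambda_i\le\Lambda_1$, we charge $i$ with coefficient $1/\sigma_i$. Since $i<2k$, the total charge is at most $4k\sqrt{\Lambda_1}\lesssim k+k\sqrt{b_k}$. If $\lambda_i>\Lambda_1$, then $q_{ij}\le2/\lambda_i$. For $\Lambda_1<\lambda_i\le\Lambda_2$ we charge $i$, for a total of at most $4k\ln(1+d/k)$. For $\lambda_i>\Lambda_2$ we charge $j$, for a total of at most
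\[
\frac2{\Lambda_2}\sum_{i>k}b_i\le\frac{2(1+b_k)d}{\Lambda_2}\le k .
\]
All three totals are $O(\rho_k(\bb))$. \qed
\end{proof}

Theorem \ref{th:upper} follows from Lemmas \ref{lem:ladder}(a), \ref{lem:decomp}, \ref{lem:U} and \ref{lem:rot}.

\subsection{Time and budget dependent bounds}

Parts (a) and (b) below recover the minimax rates of \cite{nkw}, now for all ranks at once. Part (c) is a simple dimension-free form of the improvement.

\begin{corollary}
\label{cor:rates}
Gaussian Ranking has the following guarantees for every $k$, where $B=\sum_ib_i$ is the loss of the best $k$-dimensional subspace.
\begin{enumerate}
\item[(a)] $\reg_k\lesssim\sqrt{Bm\ln\frac nm}+m\ln\frac nm$. For sparse instances this is at most $m\sqrt{\frac Tn\ln\frac nm}+m\ln\frac nm$.
\item[(b)] If $r=\min\{k,m\}$ and $T\ge\ln\frac nr$, then $\reg_k\lesssim r\sqrt{T\ln\frac nr}$.
\item[(c)] If $b_1>0$, then $\reg_k\lesssim k\sqrt{b_1\ln\big(e+\frac B{kb_1}\big)}+k\ln\big(e+\frac Bk\big)$.
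\end{enumerate}
\end{corollary}
\begin{proof}
(a) The case $B=0$ is immediate. Otherwise let $r=\min\{k,m\}$ and $s_*=\sqrt{B/r}$. Then $\nu(s)\le\min\{m,r(s_*/s)^2\}$. Since $L(rx)\le L(r)(1+|\ln x|)$,
\[
J(\nu(s))\le J(r)\min\{1,(s_*/s)^2\}\sqrt{1+2|\ln(s/s_*)|}.
\]
The integral of the right side is $O(J(r)s_*)=O(\sqrt{BA(r)})$, and $A(r)\asymp m\ln\frac nm$. The last term of \eqref{eq:rho} is at most $m$, which suffices if $m\le k$. It is also at most $\sqrt{kB}$, which suffices if $m>k$. For sparse instances $B\le Tm/n$.

(b) All $b_i$ are at most $T$, so $\rho_k(\bb)\lesssim J(m)\sqrt T+A(m)$. Moreover $L(m)\asymp\ln\frac nr$.

(c) The integrand vanishes for $s>\sqrt{b_1}$, and it is at most $k\sqrt{1+(\ln\frac B{ks^2})_+}$ otherwise. Integrate, and use $m\ln\frac nm\le k$ and $d\le B$. \qed
\end{proof}

The same basis also serves every weighted version of PCA. Suppose that the variance captured by the $j$-th basis vector counts with weight $\omega_j$, where $\omega_1\ge\dots\ge\omega_n$. By summation by parts, the regret against the best fixed basis is $\sum_{k<n}(\omega_k-\omega_{k+1})\,\reg_k$. Theorem \ref{th:upper} bounds this for all weight vectors simultaneously.

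\section{Lower bounds and optimality}
\label{sec:lower}

In this section we fix $k$ and integers $b_1\ge\dots\ge b_m\ge0$. Then $d$ is the number of non-zero $b_i$. A finite instance sequence is \emph{within budget} if $\lambda_{k+i}(\C_T)\le b_i$ for all $i$. The top $k$ eigenvalues are unrestricted, just as they are under a loss budget. The minimax regret is
\[
V_k(\bb)=\inf_{\text{algorithms}}\;\;\sup_{\text{sequences within budget}}\reg_k .
\]
The algorithm knows $k$ and $\bb$, and it only predicts a $k$-dimensional subspace. Its expected prediction $\W_t$ is a function of the past instances, with $\boldsymbol{0}\preceq\W_t\preceq\I$ and $\tr(\W_t)=k$. We give one construction for each term of \eqref{eq:rho}. All instances are outer products of unit vectors.

\subsection{Lower bounds with diagonal instances}

The first bound concerns noise-free data. Bounds of this kind go back to \cite{wk}, and we include the short argument.

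\begin{lemma}
\label{lem:zero}
$V_k(\bb)\ge\frac m4\ln\frac nm$.
\end{lemma}
\begin{proof}
The losses $1-(\W_t)_{ii}$ of the instances $\eb_i\eb_i^\top$ are non-negative and sum to $m$. Let $K$ be the set of coordinates shown so far. If the losses in $K$ sum to at least $m/2$, show the coordinate in $K$ with the largest loss. Otherwise show the new coordinate with the largest loss, which is at least $m/(2(n-|K|))$. Stop when $|K|=k$.

The best subspace has loss zero throughout. If the process never stops, the regret is unbounded. If it stops, the regret is at least $\frac m2\sum_{j=m+1}^n\frac1j\ge\frac m4\ln\frac nm$. \qed
\end{proof}

For the integral we need a Poisson version of the tournament lemma of \cite{nkw}.

\begin{lemma}
\label{lem:tour}
Let $Y_1,\dots,Y_{2^R}$ be independent Poisson variables with mean $h\ge R\ge1$. Then $\E\max_iY_i\ge h+\sqrt{hR}/3$ and $\E\min_iY_i\le h-\sqrt{hR}/3$.
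\end{lemma}
\begin{proof}
Write each $Y_i$ as a sum of $R$ independent Poisson variables with mean $h/R$. Run a knock-out tournament, deciding round $j$ by the $j$-th summands. The difference $Z$ in one match has $\E Z^2=v:=2h/R$ and $\E Z^4=3v^2+v\le4v^2$. By H\"older's inequality,
\[
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt v/2 .
\]
The later rounds are independent of the winning score in round $j$. So the overall winner has expected total $h+R\,\E|Z|/2\ge h+\sqrt{hR}/3$. For the minimum, let the smaller summand win. \qed
\end{proof}

\begin{theorem}
\label{th:integral}
For absolute constants $c,c'>0$,
\[
V_k(\bb)\ge c\int_0^\infty J(\nu(s))\dd s-c'A(d).
\]
\end{theorem}
\begin{proof}
We may assume $d\ge1$. We construct a random sequence with one stage for each $j\ge1$ such that $r_j\le d$, in decreasing order of $j$. Stage $j$ starts with $N=k+r_j$ active coordinates and keeps $N'=k+r_{j-1}$ of them. Exactly $k$ coordinates survive the last stage, and they span our comparator. For stage $j$ put
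\[
\Delta_j=b_{r_j}-b_{r_{j+1}},\quad h=\Delta_j/4,\quad q=\min\{N',N-N'\},\quad R=\lfloor\log_2(N/q)\rfloor\ge1 .
\]
If $h<4R$, the stage contains no trials and keeps a uniformly random subset. Otherwise every active coordinate $i$ runs an independent Poisson clock of rate one for time $h$. Each of its first $\Delta_j$ rings produces a trial with instance $\eb_i\eb_i^\top$. Let $Y_i$ be its total number of rings. We keep the $N'$ coordinates with the largest $Y_i$, breaking ties at random.

\emph{The budget.} A coordinate dropped in stage $j$ or earlier is shown at most $\sum_{i\ge j}\Delta_i=b_{r_j}$ times in all. Hence $\lambda_{k+i}(\C_T)\le b_{r_j}\le b_i$ for $r_{j-1}<i\le r_j$. All later eigenvalues are zero. So the sequence is always within budget.

\emph{One stage.} Consider a stage with $h\ge4R$. Each coordinate is shown at rate at most one and $\tr(\W_t)=k$. So the expected gain $\E\sum_t\tr(\W_t\X_t)$ of the algorithm in this stage is at most $kh$.

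Form $q$ disjoint groups of $2^R$ active coordinates. If $q=N'$, compare the kept coordinates with the group maxima. If $q=N-N'$, compare the dropped coordinates with the group minima, and use $\E\sum_i(Y_i-h)=0$. In both cases Lemma \ref{lem:tour} gives
\[
\E\sum_{i\text{ kept}}Y_i\ge N'h+\frac q3\sqrt{hR}.
\]
The expected number of rings that produce no trial is
\[
N\,\E(Y_1-4h)_+\le N\,\E e^{Y_1-4h}\le Ne^{-2h}\le q\,2^{R+1}e^{-8R}\le\frac q{12}.
\]
So the kept coordinates are shown at least $N'h+\frac q4\sqrt{hR}$ times in expectation. Given the history up to the end of the stage, the final survivors form a uniformly random $k$-subset of the kept coordinates. The stage therefore contributes at least $\frac{kq}{4N'}\sqrt{hR}$ to the expected regret against our comparator.

Since $r_{j-1}\le r_j/2$, we have $kq/N'\ge\min\{k,r_j\}/3$. If $r_j\le4\kappa$, then $N/q\asymp k/r_j$. Otherwise $r_{j-1}=\sqrt{\kappa r_j}$ and $N/q\asymp\sqrt{r_j/k}$. In both cases $R\asymp L(r_j)$. Thus a stage with $h\ge4R$ contributes $\Omega(J(r_j)\sqrt{\Delta_j})$. A stage with $h<4R$ contributes zero and has $J(r_j)\sqrt{\Delta_j}\lesssim A(r_j)$.

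\emph{All stages.} By Lemma \ref{lem:ladder}(b), the expected regret is at least a constant times $\sum_jJ(r_j)\sqrt{\Delta_j}$, minus $O(A(d))$. Finally, $\sqrt{b_{r_j}}\le\sum_{i\ge j}\sqrt{\Delta_i}$, so
\[
\int_0^\infty J(\nu(s))\dd s\lesssim\sum_jJ(r_j)\sqrt{b_{r_j}}\le\sum_i\sqrt{\Delta_i}\sum_{j\le i}J(r_j)\lesssim\sum_iJ(r_i)\sqrt{\Delta_i}.
\]
Some realization of the sequence has at least the expected regret. \qed
\end{proof}

\subsection{Lower bound with rotating instances}

The last term of \eqref{eq:rho} cannot be forced by diagonal instances. Suppose that all $b_i$ equal $1$ and all instances are diagonal. Then at most $k$ coordinates ever have a cumulative count above $1$. An algorithm that always includes these coordinates misses at most $2$ units on each of the best $k$ coordinates. Its regret is at most $2k$.

The next theorem shows that general instances force regret $\Omega(k\ln(n/k))$ under the same budgets. The adversary keeps turning the leading eigenvectors towards new directions. The use of an orthogonal direction with a random sign is borrowed from the minimax analysis of quadratic losses \cite{tw,abrt}.

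\begin{theorem}
\label{th:rotate}
If $d\ge2k$, then $V_k(\bb)\ge\frac k4\ln(1+\frac dk)$.
\end{theorem}
\begin{proof}
We maintain orthonormal vectors $\ub_1,\vb_1,\dots,\ub_k,\vb_k$ and numbers $\Lambda_1,\dots,\Lambda_k$, which are initially zero. In each of $T=d-k$ trials, draw $i\in\{1,\dots,k\}$ and a sign uniformly at random, and show
\[
\xb=(\ub_i\pm\vb_i)/\sqrt2 .
\]
On the span of $\ub_i$ and $\vb_i$, the matrix $\Lambda_i\ub_i\ub_i^\top+\xb\xb^\top$ has eigenvalues
\[
\tfrac12\Big(\Lambda_i+1\pm\sqrt{\Lambda_i^2+1}\Big).
\]
Replace $\Lambda_i$ and $\ub_i$ by the larger eigenvalue and its eigenvector. Replace $\vb_i$ by a unit vector orthogonal to all vectors used so far. This is possible because $2k+T\le n$.

The other eigenvector has eigenvalue at most $1/2$ and is orthogonal to all later instances. Hence $\C_t$ is the sum of $\sum_i\Lambda_i\ub_i\ub_i^\top$ and a positive semi-definite matrix of norm at most $1/2$. So $\lambda_{k+1}(\C_T)\le1/2$. The rank of $\C_T$ is at most $d$, and therefore the sequence is within budget.

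Given the past, $\E\,\xb\xb^\top=\frac1{2k}\sum_i(\ub_i\ub_i^\top+\vb_i\vb_i^\top)\preceq\frac1{2k}\I$. The algorithm thus gains at most $1/2$ per trial in expectation. The best subspace gains at least $\sum_i\Lambda_i$ in total. When $i$ is drawn, $\Lambda_i$ grows by
\[
\frac12+\frac{\sqrt{\Lambda_i^2+1}-\Lambda_i}2\ge\frac12+\frac1{4\Lambda_i+2}.
\]
After $t$ trials $\sum_i\Lambda_i\le t$. By Jensen's inequality over the choice of $i$, the expected regret is at least
\[
\sum_{t=0}^{T-1}\frac1{4t/k+2}\ge\frac k4\ln\Big(1+\frac{2T}k\Big).
\]
Since $2T\ge d$, the theorem follows. \qed
\end{proof}

The three lower bounds together match Theorem \ref{th:upper}.

\begin{corollary}
For all $1\le k<n$ and all integer budgets $b_1\ge\dots\ge b_m\ge0$,
\[
V_k(\bb)\asymp\rho_k(\bb),
\]
both for sparse and for dense instances. Gaussian Ranking is within an absolute constant factor of the minimax regret for all these $k$ and $\bb$ simultaneously.
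\end{corollary}
\begin{proof}
The function $\rho_k$ is non-decreasing in $\bb$, so Theorem \ref{th:upper} gives the upper bound. If $d<2k$, then $k\ln(1+\frac dk)\le d\le2\min\{k,m\}\lesssim m\ln\frac nm$. Hence Lemma \ref{lem:zero}, Theorem \ref{th:rotate} and Lemma \ref{lem:ladder}(a) give $A(\bar r)\lesssim V_k(\bb)$ for every $d$. Since $A(d)\le A(\bar r)$, Theorem \ref{th:integral} now gives $\int J(\nu)\lesssim V_k(\bb)$. \qed
\end{proof}

\section{Conclusion}
\label{sec:concl}

Online PCA can return one ordered basis that is good for every rank, just as off-line PCA does. Up to a constant factor, this basis has the same worst-case regret as the best algorithm designed for one rank and one vector of integer spectral budgets. The reason is that noise of unit size is right for every singular value. On the scale of the eigenvalues, this amounts to a separate learning rate for each part of the spectrum.

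Two questions remain open. First, our upper bound holds for all real spectra, but we proved it tight only for integer budgets. We do not know the exact rate when very many budgets lie strictly between zero and one. Second, Gaussian Ranking computes deterministic thresholds and then rounds a doubly stochastic matrix. A simpler algorithm would add independent Gaussian noise to the singular values and sort them, with some damping of the smallest ones. We conjecture that it satisfies the same bound.

\begin{thebibliography}{99}

\bibitem{abrt}
Abernethy, J., Bartlett, P.L., Rakhlin, A., Tewari, A.: Optimal strategies and minimax lower bounds for online convex games. In: COLT (2008)

\bibitem{al}
Allen-Zhu, Z., Li, Y.: Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In: ICML (2017)

\bibitem{bos}
Blanchard, M., Ostrovskii, D., Saha, A.: Bandit PCA with minimax optimal regret. arXiv:2607.10936 (2026)

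\bibitem{ch}
Cohen, A., Hazan, T.: Following the perturbed leader for online structured learning. In: ICML (2015)

\bibitem{dropout}
van Erven, T., Kot{\l}owski, W., Warmuth, M.K.: Follow the leader with dropout perturbations. In: COLT (2014)

\bibitem{garber}
Garber, D.: On the regret minimization of nonconvex online gradient ascent for online PCA. In: COLT (2019)

\bibitem{hw}
Helmbold, D.P., Warmuth, M.K.: Learning permutations with exponential weights. Journal of Machine Learning Research 10 (2009)

\bibitem{kato}
Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer (1976)

\bibitem{ucal}
Kleinberg, R., Paes Leme, R., Schneider, J., Teng, Y.: U-calibration: Forecasting for an unknown agent. In: COLT (2023)

\bibitem{kp}
Kwon, J., Perchet, V.: Gains and losses are fundamentally different in regret minimization: The sparse case. Journal of Machine Learning Research 17 (2016)

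\bibitem{mem}
Nearly optimal online PCA with linear memory. arXiv:2612.21107 (2026)

\bibitem{nkw}
Nie, J., Kot{\l}owski, W., Warmuth, M.K.: Online PCA with optimal regrets. In: ALT (2013), arXiv:1306.3895. Journal version: Journal of Machine Learning Research 17 (2016)

\bibitem{rw}
Rei{\ss}, M., Wahl, M.: Nonasymptotic upper bounds for the reconstruction error of PCA. Annals of Statistics 48 (2020)

\bibitem{tw}
Takimoto, E., Warmuth, M.K.: The minimax strategy for Gaussian density estimation. In: COLT (2000)

\bibitem{lunch}
Warmuth, M.K.: When is there a free matrix lunch? In: COLT, pp. 630--632 (2007)

\bibitem{wk}
Warmuth, M.K., Kuzmin, D.: Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. Journal of Machine Learning Research 9 (2008)

\end{thebibliography}
\end{document}
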